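# Sparsity Can Replace Precision: Universal Sparse Transformers with $O(1)$ Bits per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Transformers with $O(n)$ connections per layer are known to be universal approximators on sequences of length $n$. The proofs store an identifier of the whole input in every token, which takes $\Omega(n)$ bits. How many bits does a token need, and how does this depend on the sparsity pattern? We answer these questions for networks whose residual stream is rounded after every layer. Under the conditions of Yun et al. (2020), every uniformly sparse pattern is universal at a given resolution with a number of bits per token that is *independent of $n$*. The dense Transformer needs $\log_2 n$ bits, so removing connections can strictly increase expressive power. For connected symmetric patterns, we show that the optimal number of bits is $\log_2 D$, where $D$ is the distinguishing number of the pattern. This holds up to an additive constant for uniformly sparse patterns, and up to $O(\log\log n)$ for all of them. Lastly, we show that the Strided and Fixed patterns, which are equally sparse, need $O(1)$ and $\frac12\log_2 n+O(1)$ bits, respectively.

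## 1 Introduction

Transformers of fixed width can approximate every continuous sequence-to-sequence function [18]. Yun et al. [19] proved that this remains true when most attention connections are removed. Their conditions are that each token attends to itself, that the connections contain a Hamiltonian path, and that each token can reach all the others. Cheng et al. [8] later showed that the Hamiltonian path is unnecessary. In exact arithmetic, therefore, universality does not distinguish between connected patterns.

These results depend on a resource that they do not count. They construct a *contextual mapping*, which gives different values to all tokens of all inputs. At resolution $\delta$ and embedding dimension $d$, there are $n\delta^{-dn}$ such values. Each token must then hold more than $dn\log_2(1/\delta)$ bits, as much as the entire input.

It is natural to expect sparse models to need at least as much precision as dense ones, since they move the same information through fewer connections. Is this so? Can the precision be independent of the sequence length? Which property of a pattern determines it?

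### 1.1 Summary of contributions

- Under the assumptions of [19], we reduce the bits per token from $\Omega(n)$ to $\log_2\kappa+O(1)$, where $\kappa$ is the density of the pattern (Theorem 1). The dependence on $\kappa$ is optimal, and the result is false without the Hamiltonian path.
- For symmetric patterns, we show that automorphisms are essentially the only obstruction to universality at low precision (Theorem 2 and Corollary 4).
- We prove matching lower bounds on precision and, for bounded attention sets, on depth (Theorem 3).
- We determine the precision needed by the standard sparsity patterns up to an additive constant (§3.4).

## 2 Preliminaries and related works

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. For a matrix $X$, $X_k$ is its $k$-th column and $X_{\mathcal A}$ consists of the columns in $\mathcal A$. Throughout, $n\ge 9$, $\delta^{-1}$ is an even integer, and $Q=\delta^{-d}$. A *coloring* is any function on $[n]$.

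### 2.2 Sparse Transformers and their universal approximation power

We use the architecture of [19]. There are $p$ sparsity patterns $\{\mathcal A_k^l\}_{k\in[n]}$, $l\in[p]$, and the blocks cycle through them. A block with pattern $l$ has $h$ attention heads of size $m$, each of the form

$$\mathrm{SHead}(X)_k=W_VX_{\mathcal A_k^l}\;\rho\big[(W_KX_{\mathcal A_k^l})^TW_QX_k\big].$$

The *probability map* $\rho$, such as softmax, sends vectors to probability vectors. The attention layer adds $W_O$ times the stacked heads to $X$. The feed-forward layer then adds $W_2\mathrm{ReLU}(W_1X)$, with $r$ hidden units. All linear maps may have biases. A positional embedding $E$ is added to the input $X\in\mathbb R^{d\times n}$. We call an attention layer *mixing* if $W_O\ne0$.

The construction in [19] has depth of order $n\delta^{-dn}$. It and the later results [8, 12, 20] all use contextual mappings or the closely related token distinguishability condition.

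### 2.3 Finite precision and symmetry

Li et al. [15] study constant-precision Transformers with chain of thought and embedding dimension of order $\log n$. Li and Wang [14] make both quantities constant, using a decoder whose relative positional encoding marks the ends of a sliding window. Their work is the closest to ours in letting the attention structure replace position identifiers. It concerns generating new tokens with one particular pattern. Park et al. [16] show that dense floating-point Transformers lose universality on long sequences. They also note that equal tokens remain equal, which is the source of the $\log_2 n$ bound for dense attention.

Symmetry is a classical obstruction in anonymous networks [3], and short labels are known to let a finite automaton explore a graph [10]. Graph networks can simulate color refinement with $O(\log n)$-bit messages [1]. Arvind et al. [4] ask how many vertices must receive private colors before refinement separates all vertices. We instead minimize the number of colors, which may be reused.

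## 3 Universal approximation theorems at finite precision

### 3.1 A framework for finite precision

A *format* is a finite set $\mathbb S\subset\mathbb R^d$ with a measurable rounding map $R:\mathbb R^d\to\mathbb S$. The network applies $R$ to every token after adding $E$ and after every layer. It uses $B=\log_2|\mathbb S|$ *bits per token*. Thus $B$ measures the residual stream, and does not count weights or arithmetic inside a layer.

Our lower bounds hold for all formats. Our upper bounds use the *fixed-point format* $\{0,\delta,\dots,(N-1)\delta\}^d$, where $R$ rounds down and clips.

Let $\mathbb G_\delta=\{0,\delta,\dots,1-\delta\}^{d\times n}$. A *target* is a function $\bar f:[0,1)^{d\times n}\to\mathbb G_\delta$ that is constant on each cube $G+[0,\delta)^{d\times n}$, $G\in\mathbb G_\delta$. Every continuous $f:[0,1]^{d\times n}\to[0,1]^{d\times n}$ is uniformly within $\omega_f(\delta)+\delta$ of a target, where $\omega_f$ is its modulus of continuity in the maximum norm.

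Given the patterns and $\rho$, let $B^*$ be the least number of bits of a format in which **every target is computed exactly** by some network.

### 3.2 Conditions on sparsity patterns and probability map

Write $j\to k$, and call this a *connection*, if $j\in\mathcal A_k^l$ for some $l$. The following assumptions are those of [19].

**Assumption 1.**

1. $k\in\mathcal A_k^l$ for all $k$ and $l$.
2. The connections contain a directed Hamiltonian path.
3. The graph of connections is strongly connected.

**Assumption 2.** For all $\zeta>0$ and $\eta\in(0,1]$ there is $t>0$ with the following property. If one entry of a vector $v$ of length at most $n$ exceeds all others by at least $\zeta$, then $\rho[tv]$ gives that entry mass at least $1-\eta$.

We always assume 1.1. We call $\rho$ *equivariant* if permuting its input permutes its output in the same way. Softmax, sparselin-gen and $\alpha$-entmax are equivariant, and they satisfy Assumption 2 [19].

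Two parameters of the patterns will matter. The *density* is

$$\kappa=\max_{\emptyset\ne U\subseteq[n]}\frac{|\{(j,k)\in U^2:j\to k\}|}{|U|}\ \ge 1.$$

A family of patterns is *uniformly sparse* if $\kappa=O(1)$. This allows global tokens.

An *automorphism* is a permutation $\sigma$ with $\sigma(\mathcal A_k^l)=\mathcal A_{\sigma(k)}^l$ for all $k,l$. A coloring is *distinguishing* if the identity is the only automorphism that preserves it. The *distinguishing number* $D$ is the least number of colors in such a coloring [2]. The patterns are *symmetric* if $j\in\mathcal A_k^l$ implies $k\in\mathcal A_j^l$.

### 3.3 Symmetry determines the precision

All our upper bounds are attained in the fixed-point format with $h=m=1$ and $r=3$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$B^*\le\log_2\kappa+d\log_2(1/\delta)+O(d).$$

*The networks have at most $4nQ^n$ mixing layers and $O((p+\kappa Q)\,nQ^n)$ blocks. The implied constants are absolute.*

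The term $d\log_2(1/\delta)$ is the size of one input token. So a uniformly sparse pattern needs only a constant number of spare bits per token, however long the sequence is. The next theorem drops the Hamiltonian path and gives a bound for each individual pattern.

**Theorem 2.** *Suppose that the patterns are symmetric and that Assumptions 1.1, 1.3 and 2 hold.*

*(a) $B^*\le\log_2D+4\log_2\kappa+d\log_2(1/\delta)+O(d)$.*

*(b) If $d\ge2$ and $\rho$ is equivariant, then $B^*\le\log_2D+O(\log\log n)$, with a constant that depends only on $d,\delta,p$.*

The networks of Theorems 1 and 2(a) remain correct if every entry of every layer's output is perturbed by less than $\delta/4$ before rounding. Those of Theorem 2(b) rely on accurate averaging inside the attention layer.

**Theorem 3.** *The following hold for any patterns and any $h,m,r$.*

*(a) If $\rho$ is equivariant, there is a target on which every network with $B<\log_2D$ errs by at least $1/4$ in some entry, on a set of inputs of measure at least $1/4$.*

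*(b) Suppose that $|\mathcal A_k^l|\le b$ for all $k,l$. If a format with $B$ bits computes every target with at most $L$ mixing layers, then*

$$L\big(\log_2p+bB\,2^{(b+1)B}\big)+nQB\ \ge\ nQ^n\log_2Q.$$

Part (a) also rules out approximation in the integral norms used in [19]. Together with Theorem 2, it gives the following characterization.

**Corollary 4.** *Fix $d\ge2$, $\delta$ and $p$, and let $\rho$ be equivariant and satisfy Assumption 2. For all connected symmetric patterns,*

$$\log_2D\ \le\ B^*\ \le\ \log_2D+O\big(1+\min\{\log\kappa,\ \log\log n\}\big).$$

### 3.4 Analysis of existing sparse Transformers

Fix $d$ and $\delta$, and let $\rho$ be softmax. For the two patterns of Child et al. [9], take $n=w^2$ with $w\ge4$.

| Pattern | Connections per layer | $B^*$ |
|---|---|---|
| Dense | $n^2$ | $\log_2n+O(1)$ |
| Fixed [9] | $\Theta(n^{3/2})$ | $\frac12\log_2n+O(1)$ |
| Strided [9] | $\Theta(n^{3/2})$ | $O(1)$ |
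| Star [11], Longformer [6], BigBird [20] | $O(n)$ | $O(1)$ |

The dense pattern has $\kappa=D=n$. In Fixed, a token attends first to its segment of length $w$, and then to itself and the last token of every segment. Hence $\kappa\le2w$. The non-final tokens of a segment can be permuted freely, so $D\ge w-1$. Theorems 1 and 3(a) give both rows. Strided is treated in §C.3.

In the last row, the window size and the numbers of global and random keys are constants. The window provides a Hamiltonian path and $\kappa=O(1)$, so Theorem 1 applies.

Three further examples show that the theorems cannot be strengthened in the obvious ways.

- *The term $\log_2\kappa$ is needed in Theorem 1.* Split the tokens into segments of length $w$, each attending to itself and the adjacent segments. Assumption 1 holds, $\kappa\le3w$, and $D\ge w$.
- *The Hamiltonian path is needed in Theorem 1.* Let $\mathcal A_n=[n]$ and $\mathcal A_k=\{k,n\}$ for $k<n$. The other assumptions hold and $\kappa<3$, but $D=n-1$. Thus the condition that [8] removes in exact arithmetic matters at finite precision.
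- *Symmetric patterns are needed in Theorem 2.* Take a path $v_1\to\dots\to v_{n/2}$, and add $v_{n/2}\to u_i\to v_i$ for $i\le n/2$, with all self-connections. Then $D=1$ and $\kappa=O(1)$. However, two tokens $u_i$ that start in the same state stay equal, so the argument of §F.1 gives $B^*\ge\log_2(n/2)$.

## 4 Proof sketch and discussion

### 4.1 Sketch of proof of Theorems 1 and 2

**Step 1.** We replace networks by *programs*. Each token holds three things:

- a read-only color from $[C]$, which we choose;
- a symbol in $\{0,\delta,\dots,1-\delta\}^d$, initially its input rounded down;
- a work register with $W$ values, initially zero, which includes a *flag* bit and an *answer* bit.

A program is a finite list of instructions, each executed by all tokens at once. Its output is the final sequence of symbols. Let $A^l$ be the 0/1 matrix whose $k$-th row is the indicator of $\mathcal A_k^l$. There are three instructions.

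- **Map** updates the symbol and register by any function of the token's own state.
- **Listen$_l$** sets the answer of $k$ to 0 if $\mathcal A_k^l$ contains no flagged token, and to 1 if it contains exactly one. Otherwise the answer is an unspecified bit.
- **Sum$_l$** performs $Y'\leftarrow Y'\pm A^lY$. Here $Y,Y'\in\mathbb F_q^n$ are two different parts of the registers, and $q$ is a prime.

**Lemma 5.** *Under Assumption 2, every program of Map and Listen instructions is computed by a network with $h=m=1$, $r=3$ and*

$$B\le\log_2(CW)+d\log_2(1/\delta)+6d.$$

*Each instruction takes $O(p+CWQ)$ blocks. Map uses no mixing layer and Listen uses one. If $d\ge2$ and $\rho$ is equivariant, Sum can also be allowed, at a cost of $O_{d,p}(\log q+\log\log n)$ more bits.*

**Step 2.** We show that it suffices to steer one pointer through the tokens. A set $S\subseteq[n]$ is *computable* if some program sets a work bit to its indicator without changing the symbols. A *tour* is a sequence $k_0,\dots,k_T=k_0$ that visits every token, together with indices $l_i$ such that $k_{i-1}\in\mathcal A_{k_i}^{l_i}$. It is *steerable* if $\{k_0\}$ is computable and, for each $i$, there is a computable set $S_i$ with

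$$\{k\in S_i:\ k_{i-1}\in\mathcal A_k^{l_i}\}=\{k_i\}.$$

**Lemma 6.** *Given a steerable tour, every target is computed by a program with $O(1)$ additional work bits. The program makes $2TQ^n$ pointer moves, each consisting of one computation of a set $S_i$, one Listen, and $O(1)$ Maps.*

**Step 3.** We construct steerable tours. For Theorem 1, the sets $S_i$ are color classes. For Theorem 2(a), they are read off a depth-first search tree. For Theorem 2(b), we show that every singleton is computable.

**How many layers are necessary?** For fixed $d,\delta,p,\kappa$, Theorem 1 has the same order of depth as [19], but it uses many more mixing layers. Theorem 3(b) shows that this is unavoidable for patterns with bounded attention sets, such as sliding windows. With $B=O(1)$ one needs $\Omega(nQ^n)$ mixing layers, so Theorem 1 is optimal. With polynomially many mixing layers, as in [19], one needs $B=\Omega(n)$. We make no optimality claim for the depth in Theorem 2.

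### 4.2 Key challenges in the proof

A token with $O(1)$ bits cannot store its position, so the network must recover positions from the pattern whenever it needs them. A distinguishing coloring guarantees only that no automorphism survives. That is weaker than what local computation requires. For example, all tokens of an asymmetric regular graph look alike to attention layers when they start in the same state. Theorem 2 must close this gap with very few additional colors.

For patterns of arbitrary density, we do so by proving a statement about graphs that may be of independent interest. Every graph has a coloring with $O(D\log^5n)$ colors from which color refinement separates all vertices (Proposition 7), whereas fewer than $D$ colors never suffice.

## 5 Conclusion

At finite precision, a sparsity pattern both restricts communication and tells tokens apart. For universality the second effect is the decisive one. Patterns with $O(n)$ connections can be universal with $O(1)$ bits per token, and dense attention cannot. For symmetric patterns, the distinguishing number determines the precision. We do not know whether the additive term in Corollary 4 can be made constant for patterns of unbounded density.

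## Broader Impact

These results concern worst-case representation by very deep networks. They do not show that training finds such networks.

## A Outline and notation

Lemma 5 is proved in §B, and Lemma 6 and Theorem 1 in §C. The two parts of Theorem 2 are proved in §D and §E, and Theorem 3 in §F.

We use one standard fact. If every vertex set $U$ of a graph spans at most $a|U|$ edges, then the graph has a proper coloring with at most $2a+1$ colors. To see this, remove a vertex of degree at most $2a$, color the rest by induction, and put the vertex back.

## B Proof of Lemma 5

Measure all entries in units of $\delta$. There are $K=CWQ$ token states. Put

$$N=20\,\delta^{-1}\lceil(CW)^{1/d}\rceil,\qquad \mathbb S=\{0,\dots,N-1\}^d.$$

Then $N^d\ge20K$, and $d\log_2N$ satisfies the stated bound. We represent states by distinct points of $\mathbb S$, changing the representation when convenient.

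Choose $E_k$ so that different colors translate the input cube to disjoint cubes inside $[0,N)^d$ with integer corners. Then $R(X_k+E_k)$ determines the color and the symbol. Unused layers have zero weights and output bias $1/2$, so they act as the identity. At most $p$ unused blocks bring us to any desired pattern.

### B.1 Map

We adapt the value mapping of [18, 19]. Let $u=(1,N,\dots,N^{d-1})$ and

$$\varphi(x)=\mathrm{ReLU}(x+1)-2\,\mathrm{ReLU}(x)+\mathrm{ReLU}(x-1).$$

For $z,z'\in\mathbb S$, the integer $u^T(z-z')$ vanishes only if $z=z'$. So, after rounding, the feed-forward layer

$$z\mapsto z+(z''-z')\,\varphi\big(u^T(z-z')\big)+\tfrac12\mathbf 1$$

moves $z'$ to $z''$ and fixes every other point of $\mathbb S$.

Let $\phi:U\to\mathbb S$ be any map with $|U|\le2K$. Move each point of $U$ to its own point outside $U\cup\phi(U)$, and then move these points to their destinations. This implements $\phi$ in at most $4K$ layers. It covers Map, changes of representation, and the final replacement of each state by its symbol.

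### B.2 Listen

Represent unflagged states with an even first coordinate $z_1\in[0,N/10)$, and flagged states with an even $z_1\in[9N/10,N)$. Each choice offers $N^d/20\ge K$ points.

Use a head with constant query 1, key $tz_1$ and value $z_1/N$, where $t$ comes from Assumption 2 with $\zeta=1$ and $\eta=0.1$. Its output $y$ lies in $[0,1)$. We have $y<0.1$ if no attended token is flagged, and $y\ge0.81$ if exactly one is.

Add $y+1/2$ to the first coordinate and $1/2$ to the others. After rounding, $z_1$ has increased by a bit that is a valid answer. This bit is the parity of the new first coordinate, so §B.1 can decode it. Perturbations smaller than $1/4$ affect neither this argument nor that of §B.1.

### B.3 Sum

For each $l$, write $|\mathcal A_k^l|=q^em'$ with $q\nmid m'$, and append $(e,\ m'\bmod q)$ to the color of $k$. This multiplies $C$ by $O(q\log n)^p$. Define $N$ from the new $C$, and use the fixed-point format with $N'=2qN$ values per coordinate.

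Encode the part of the state other than $Y_k,Y'_k$ injectively as $s\in\{0,\dots,N-1\}^d$. Represent the whole state by

$$z=\big(qs_1+Y_k,\ \ 2(qs_2+Y'_k),\ \ s_3,\dots,s_d\big).$$

A head with zero keys averages uniformly, by equivariance. With value $z_1$, it outputs $\mu_k=\Sigma_k/|\mathcal A_k^l|$, where $\Sigma_k$ is an integer and $\Sigma_k\equiv(A^lY)_k\pmod q$. For $\theta\in[0,N')$, adding $1+(\mu_k-\theta)/N'$ to the second coordinate and rounding increases it by exactly $\mathbb 1\{\mu_k\ge\theta\}$.

For rational $\theta$, define $\psi_k(\theta)\in\mathbb F_q$ as the product of $m'$ and $q^e\theta$ in $\mathbb F_q$ if the denominator of $q^e\theta$ is prime to $q$, and as 0 otherwise. The function $\psi_k$ depends only on the color of $k$, and $\psi_k(\mu_k)=(A^lY)_k$.

Let $\theta_1<\theta_2<\cdots$ be the fractions in $[0,N')$ with denominator at most $n$, and set $\psi_k(\theta_0)=0$. For each $i$, test $\mu_k\ge\theta_i$. Then use §B.1 to add $\pm(\psi_k(\theta_i)-\psi_k(\theta_{i-1}))$ to $Y'_k$ where the test succeeded, and to restore the representation above. The first coordinates do not involve $Y'$, so every test sees the same $\mu_k$. The additions telescope to $\pm\psi_k(\mu_k)$. ∎

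## C Proofs of Lemma 6 and Theorem 1

### C.1 Proof of Lemma 6

Add a *pointer* bit and a *done* bit. To make move $i$, compute $S_i$, set the flag equal to the pointer, and run Listen$_{l_i}$. The new pointer is the answer restricted to $S_i$. A pointer at $k_{i-1}$ moves to $k_i$, and no pointer appears if there was none.

For each $G\in\mathbb G_\delta$ in turn, do the following.

1. Create a pointer at $k_0$, unless $k_0$ is done.
2. Go once around the tour. At position $i$, the holder deletes the pointer if its symbol differs from $G_{k_i}$.
3. Go around again. At position $i$, the holder overwrites its symbol with $\bar f(G)_{k_i}$ and sets its done bit.
4. Delete the pointer.

Nothing is written until $G$ equals the rounded input. In that round, all of $\bar f(G)$ is written and $k_0$ becomes done. Nothing is written afterwards. ∎

### C.2 Proof of Theorem 1

Take the tour that follows the Hamiltonian path and returns to its start along a simple path. Then $T\le2n-2$. Each token is the head of at most two steps and the tail of at most two.

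Say that distinct tokens $k,k'$ *conflict* if some step $j\to k$ of the tour has $j\to k'$. Given $U\subseteq[n]$, let $U'$ consist of $U$ and the tails of the steps with head in $U$. Then $|U'|\le3|U|$. A conflict inside $U$ is determined by a connection $j\to k'$ inside $U'$ and one of the at most two steps leaving $j$. So $U$ spans at most $6\kappa|U|$ conflicts.

Color the conflict graph properly with at most $12\kappa+1$ colors, and then give $k_0$ a new color. Taking $S_i$ to be the color class of $k_i$ makes the tour steerable, and each $S_i$ is computed by one Map. Lemmas 5 and 6, with $C=O(\kappa)$ and $W=O(1)$, finish the proof. ∎

### C.3 The Strided pattern

Here $\mathcal A_k^1=[n]\cap[k-\lceil w/2\rceil,\ k+\lfloor w/2\rfloor]$, and $\mathcal A_k^2$ is the residue class of $k$ modulo $w$. Recall that $n=w^2$ and $w\ge4$. Use colors to mark token 1, the tokens $a_i=(i-1)w+i$ for $i\le w$, and the tokens $b_i=a_i+1$ for $i<w$.

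The only $b$-token that attends to $a_i$ in pattern 1 is $b_i$. The only $a$-token that attends to $b_i$ in pattern 2 is $a_{i+1}$. So an auxiliary pointer can walk from $a_1=1$ to any $a_i$, and one more Listen$_2$ computes the residue class of $i$.

Now use the tour $1,2,\dots,n,n-1,\dots,1$ in pattern 1, with $S_i$ the residue class of $k_i$. Every token attending to $k_{i-1}$ is within distance $\lceil w/2\rceil+1<w$ of $k_i$, so the tour is steerable. Hence $B^*=O(1)$. ∎

## D Proof of Theorem 2(a)

Regard the connections between distinct tokens as the edges of a connected undirected graph. Take a depth-first search tree, with parent function $\pi$, and let $V_i$ be the set of tokens at depth $i$. Every edge joins a token to one of its ancestors. Consequently:

> (†) A token has at most one neighbor at each smaller depth, and its neighbors at the next depth are its children.

To *listen* will mean to run Listen$_l$ for every $l$ and take the OR of the answers.

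### D.1 Choosing the colors

Every induced subgraph has a token of degree at most $\kappa$. Remove such tokens one at a time, letting each *own* its remaining edges. Every edge gets an owner, and each token owns at most $\kappa$ edges.

We want a coloring $\alpha$ with $\alpha(x)\ne\alpha(\pi(z))$ whenever $x$ is a proper ancestor of $\pi(z)$ and $x$ owns an edge $xz$. Each $x$ generates at most $\kappa$ of these constraints, so $2\kappa+1$ colors suffice.

Let $\nu(z)$ be the number of proper ancestors $x$ adjacent to $z$ with $\alpha(x)=\alpha(\pi(z))$. The parent is one of them. Every other one is joined to $z$ by an edge that $z$ owns. So $1\le\nu(z)\le\kappa+1$. At the root, set $\nu=0$ and choose $\alpha(\pi(z))$ arbitrarily.

Let $c$ be a distinguishing coloring with $D$ colors. Give $z$ the color $(c(z),\alpha(z),\alpha(\pi(z)),\nu(z))$. Then $C=O(D\kappa^3)$.

### D.2 Computing the levels

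Each token starts a counter at $\nu(z)$. The set $V_0$ is recognized by $\nu=0$.

Suppose that $V_i$ is marked. For each color $a$ of $\alpha$, flag the tokens of $V_i$ with that color and listen. A token $z$ with a positive counter and $\alpha(\pi(z))=a$ decrements its counter if its answer is 1.

By induction, the tokens with positive counters have depth greater than $i$, so their answers are specified by (†). The parent is the last ancestor to be flagged. Hence the counters that reach zero in this round are exactly those of $V_{i+1}$. Every $V_i$ is therefore computable with $O(\kappa)$ register values.

### D.3 Computing the types

Define the *type* of a token $z$, from the leaves upward, to consist of:

- its depth and $c(z)$;
- the set of pairs $(l,i)$ such that $z$ attends in pattern $l$ to its proper ancestor at depth $i$;
- the set of types of its children.

*Siblings have different types.* Otherwise, take a deepest pair of siblings with the same type. All siblings below them have different types, so matching types gives an isomorphism between their subtrees. Exchange the two subtrees by this isomorphism and fix all other tokens. Every edge joins a token to an ancestor, the types record these edges, and the patterns are symmetric. So the exchange is a nontrivial automorphism that preserves $c$, a contradiction.

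Add one work bit, *match*. For each type $\tau$ of depth $j$, we construct a program that sets match on $V_j$ to the indicator of type $\tau$, and does not change match at smaller depths. The construction is by downward induction on $j$, and levels are recomputed by §D.2 whenever needed.

1. On $V_j$, set match to 1 exactly where $c$ agrees with $\tau$.
2. For each $i<j$ and each $l$, flag $V_i$ and run Listen$_l$. Clear match on the tokens of $V_j$ whose answer disagrees with $\tau$.
3. For each type $\tau'$ occurring at depth $j+1$, run its program. Flag the tokens of $V_{j+1}$ whose match bit is 1, and listen. Clear match on the tokens of $V_j$ whose answer disagrees with whether $\tau$ has a child of type $\tau'$.

The answers used are specified, by (†) and because siblings have different types. The only data that must survive a recursive call are the match bits at smaller depths. So the recursion needs only $O(1)$ further work bits, and the set of tokens of each type is computable.

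### D.4 Finishing the proof

Take the tour that walks around the tree from the root. For a step down to a child $y$, let $S_i$ be the set of tokens with the type of $y$. For a step up to a parent, let $S_i$ be the level of that parent. By (†) and §D.3, the tour is steerable. Apply Lemmas 5 and 6 with $CW=O(D\kappa^4)$. ∎

## E Proof of Theorem 2(b)

A partition of $[n]$ is *equitable* if $|\mathcal A_u^l\cap Z|=|\mathcal A_v^l\cap Z|$ for all $l$, all cells $Z$, and all $u,v$ in a common cell. In that case of a common cell we write $u\sim v$. The partition is *$q$-equitable* if these equalities hold modulo $q$. Its *support* is the union of the cells with at least two tokens, and it is *nontrivial* if the support is nonempty. It is *monochromatic* for a coloring if the coloring is constant on each cell.

**Proposition 7.** *For symmetric patterns, there are a prime $q=O(\log n)$ and a coloring with $O(pD\log^5n)$ colors for which no nontrivial $q$-equitable partition is monochromatic.*

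Color refinement computes the coarsest monochromatic equitable partition, so this implies the statement in §4.2. We prove the proposition in §E.1 and §E.2, and use it in §E.3.

### E.1 Random colors leave only small obstructions

Random choices are a standard way to separate vertices with very different neighborhoods [5] and to destroy automorphisms of large support [17]. We need a version for $q$-equitable partitions. Put $\lambda=\lceil2\log_2n\rceil+2$, and choose a prime $q\in[\lambda,2\lambda]$.

**Lemma 8.** *There is a coloring $\xi$ with $J=2p\lambda^3$ colors such that every nontrivial $q$-equitable partition that is monochromatic for $\xi$ has a nontrivial equitable refinement with support of size at most $2\lambda$.*

*Proof.* Let $\Delta^l(u,v)$ be the symmetric difference of $\mathcal A_u^l$ and $\mathcal A_v^l$. Choose $\xi$ uniformly at random. We exclude two events.

*First event: for some $u,v,l$ with $|\Delta^l(u,v)|\ge\lambda$, every color occurs equally often modulo $q$ in $\mathcal A_u^l$ and $\mathcal A_v^l$.*

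Fix $u,v,l$ and distinct $w_1,\dots,w_\lambda\in\Delta^l(u,v)$, and condition on the colors of all other tokens. The event becomes $\sum_i\pm e_{\xi(w_i)}=y$ for a fixed $y\in\mathbb F_q^J$. This is impossible unless $y$ has at most $\lambda$ nonzero entries.

Call $i$ *repeated* if $\xi(w_i)$ lies in the support of $y$ or equals an earlier $\xi(w_j)$. Given the earlier colors, this has probability at most $2\lambda/J$. In any solution, no color outside the support of $y$ is used exactly once, so at least $\lambda/2$ indices are repeated. The probability of a solution is therefore at most

$$2^\lambda(2\lambda/J)^{\lambda/2}=\big(4/(p\lambda^2)\big)^{\lambda/2}\le p^{-1}2^{-\lambda}.$$

Summing over $u,v,l$ gives at most $n^22^{-\lambda}\le1/4$.

*Second event: in some chain, the two tokens of every pair have the same color.*

Here a *chain* is a sequence of $\lambda$ pairs that form a forest, in which each pair after the first lies in a set $\Delta^l(u,v)$ of size less than $\lambda$, for some earlier pair $\{u,v\}$. There are at most $n^2(p\lambda^3)^\lambda$ chains. For each of them the probability is $J^{-\lambda}$. The total is again at most $1/4$.

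Fix $\xi$ for which neither event occurs, and take a partition as in the lemma. If $u\sim v$, then $|\Delta^l(u,v)|<\lambda\le q$, because the first event fails. The congruences are therefore equalities. So we can fix a perfect matching between $\mathcal A_u^l\setminus\mathcal A_v^l$ and $\mathcal A_v^l\setminus\mathcal A_u^l$ that pairs equivalent tokens.

Start a forest with one edge $\{u,v\}$, where $u\sim v$. Whenever a matching belonging to a forest edge contains a pair whose tokens are not yet connected in the forest, add that pair as an edge. The second event fails, so this stops with fewer than $\lambda$ edges.

Take the components of the forest as cells, with all other tokens as singletons. This refines the given partition. Every matched pair of every forest edge lies within one cell. Hence the two ends of a forest edge have the same counts in every cell, and the new partition is equitable. ∎

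### E.2 Small obstructions give automorphisms

The next proof subtracts the typical adjacency between tokens. This resembles the complementation between cells in [13], except that it must be chosen before the partition is known.

**Lemma 9.** *Let the patterns be symmetric, let $c$ be distinguishing, and let $M\ge2$ be an integer. There is a coloring $\beta$ with $O(M^2)$ colors such that no nontrivial equitable partition with support of size at most $M$ is monochromatic for both $c$ and $\beta$.*

*Proof.* Put $a(u,w)=(A^1_{uw},\dots,A^p_{uw})=a(w,u)$ and $\Delta(u,v)=\{w:a(u,w)\ne a(v,w)\}$. Distinct tokens $u,v$ are *close* if $|\Delta(u,v)|\le M$. A token is *crowded* if at least $8M$ tokens are close to it.

*Typical adjacency.* Let $u,w$ be crowded, possibly equal. Choose $u'$ close to $u$ and $w'$ close to $w$, uniformly and independently. Each of the events $w'\in\Delta(u,u')$ and $u'\in\Delta(w,w')$ has probability at most $1/8$. Outside these events,

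$$a(u,w')=a(u',w')=a(u',w).$$

So the independent variables $a(u,w')$ and $a(u',w)$ agree with probability at least $3/4$. Each must then take some value with probability at least $3/4$. The two values coincide, since otherwise the variables would disagree with probability at least $9/16$. Call this value $\tau(u,w)$. It is symmetric in $u$ and $w$.

If $v$ is crowded and close to $u$, then $a(u,w')=a(v,w')$ with probability at least $7/8$. It follows that

$$\tau(u,w)=\tau(v,w).\tag{1}$$

Let $F$ be the graph on the crowded tokens, with loops allowed, in which $uw$ is an edge when $a(u,w)\ne\tau(u,w)$. Each $F$-neighbor of $u$ lies in $\Delta(u,u')$ with probability at least $3/4$. Since $|\Delta(u,u')|\le M$, the degrees of $F$ are at most $4M/3$.

*The coloring.* Require distinct tokens to have different $\beta$-colors if

1. they are close and at least one is not crowded;
2. they are at distance at most 2 in $F$; or
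3. they lie in a common component of $F$ of size at most $M$.

Color greedily, starting with the crowded tokens. A crowded token has $O(M^2)$ constraints with other crowded tokens, and any other token has fewer than $8M$ constraints. So $O(M^2)$ colors suffice.

*The automorphism.* Suppose that a partition as in the lemma exists, with support $U$. Take distinct $u\sim v$. Every token outside $U$ is a singleton cell, so equitability gives $\Delta(u,v)\subseteq U$. Thus $u$ and $v$ are close, and both are crowded by rule 1. By (1), $\tau$ is constant on the product of any two cells of crowded tokens.

For such a cell $Z$, equitability now gives the identity in $\mathbb Z^p$

$$\sum_{w\in Z}\big(a(u,w)-\tau(u,w)\big)=\sum_{w\in Z}\big(a(v,w)-\tau(v,w)\big).$$

By rule 2, each side has at most one nonzero term. We conclude:

> (‡) If $u\sim v$ are distinct and $uw\in F$, there is $w^*\sim w$ with $vw^*\in F$ and $a(v,w^*)=a(u,w)$. Moreover $w^*\ne w$.

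The last assertion holds because otherwise $u$ and $v$ would be within distance 2 in $F$.

Fix distinct $u\sim v$, and let $H,H'$ be their components in $F$. Applying (‡) along paths shows that every token of $H$ is equivalent to a different token in $H'$, and conversely. Hence $H,H'\subseteq U$, and both have size at most $M$. By rule 3, each meets every cell at most once. So $H\ne H'$, and they meet the same cells.

Let $\sigma$ exchange the tokens of $H$ and $H'$ that share a cell, and fix all other tokens. It preserves cells, and hence preserves $c$ and $\tau$. By (‡), it preserves the edges of $F$ and the values of $a$ on them. On the remaining pairs of crowded tokens we have $a=\tau$. Finally, a token $y$ that is not crowded is a singleton cell, so equitability gives $a(\sigma(x),y)=a(x,y)$ for all $x$. Thus $\sigma$ is a nontrivial automorphism that preserves $c$, a contradiction. ∎

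Proposition 7 follows by taking the coloring $(c,\xi,\beta)$, where $c$ has $D$ colors and $M=2\lambda$.

### E.3 Every singleton is computable

Use the coloring of Proposition 7 and three registers $Y_1,Y_2,Y_3\in\mathbb F_q^n$. Following Ben-Or and Cleve [7], we use programs that work whatever the registers initially contain.

Let $\mathcal V$ be the set of $v\in\mathbb F_q^n$ such that, for each $i$, some such program adds $v$ to $Y_i$ and leaves the other two registers unchanged. It contains all functions of the color. It is closed under addition, and hence under negation.

Let $v,w\in\mathcal V$. The program

$$Y_1\mathrel{-}=A^lY_2;\quad Y_2\mathrel{+}=v;\quad Y_1\mathrel{+}=A^lY_2;\quad Y_2\mathrel{-}=v$$

adds $A^lv$ to $Y_1$. With entrywise products, the program

$$\begin{aligned}&Y_1\mathrel{+}=Y_2Y_3;\quad Y_2\mathrel{+}=v;\quad Y_1\mathrel{-}=Y_2Y_3;\quad Y_3\mathrel{+}=w;\\&Y_1\mathrel{+}=Y_2Y_3;\quad Y_2\mathrel{-}=v;\quad Y_1\mathrel{-}=Y_2Y_3;\quad Y_3\mathrel{-}=w\end{aligned}$$

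adds $vw$ to $Y_1$. Both restore the other registers. Permuting the roles of the registers shows that $A^lv$ and $vw$ belong to $\mathcal V$.

Put two tokens in the same cell if all vectors of $\mathcal V$ agree on them. This partition is monochromatic. The indicator of the cell of $k$ is

$$\prod_{v\in\mathcal V}\big(1-(v-v_k)^{q-1}\big)\in\mathcal V.$$

Its image under $A^l$ is also in $\mathcal V$, and so is constant on cells. The partition is therefore $q$-equitable. By Proposition 7, all its cells are singletons.

Every singleton is thus computable, and any tour is steerable. Lemmas 5 and 6, with $C=O(pD\log^5n)$ and $W=O(q^3)$, prove Theorem 2(b). ∎

## F Proof of Theorem 3

### F.1 Precision

Write each input uniquely as $X=Y+\frac12e_1x^T$, where $x\in\{0,1\}^n$ and the first row of $Y$ has entries in $[0,1/2)$. For $\phi:\{0,1\}^n\to\{0,1\}^n$, consider the target $\bar f(X)=\frac12e_1\phi(x)^T$.

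Fix a network with $|\mathbb S|<D\le n$, and fix $Y$. The initial state of token $k$ is then $T(k,x_k)$ for a table $T$ with fewer than $D$ values. After numbering the states, there are at most $n^{2n}$ such tables.

For each $T$ and $x$, some nontrivial automorphism $\sigma$ preserves the initial states. Since $\rho$ is equivariant, $\sigma$ preserves the states after every layer. So there is a pair $u\ne v=\sigma(u)$, depending only on $(T,x)$, whose outputs are equal.

Choose $\phi$ uniformly at random. For fixed $T$, the events $\phi(x)_u\ne\phi(x)_v$ are independent over $x$, and each has probability $1/2$. By Hoeffding's inequality, the probability that fewer than $2^n/4$ of them occur is at most $e^{-2^n/8}$. Since $n^{2n}e^{-2^n/8}<1$ for $n\ge9$, some $\phi$ makes at least $2^n/4$ of them occur for every table.

On each such input, the target differs by $1/2$ at two tokens whose outputs are equal, so some entry has error at least $1/4$. This holds for every $Y$, and integrating over $Y$ proves part (a). ∎

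### F.2 Depth

Put $K=2^B$ and restrict the inputs to $\mathbb G_\delta$. The token states just before the first mixing layer are given by one of at most $K^{nQ}$ tables.

Merge each mixing layer with the token-wise layers that follow it. The result is determined by a pattern index and by a function that maps a token's own state, together with a list of at most $b$ states, to a new state. There are at most $pK^{bK^{b+1}}$ choices, including the identity.

Networks with at most $L$ mixing layers therefore compute at most $K^{nQ}\big(pK^{bK^{b+1}}\big)^L$ functions on $\mathbb G_\delta$. There are $Q^{nQ^n}$ targets. Taking logarithms proves part (b). ∎
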